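# Short Proofs of Two Guarantees for Sublinear Curved Edge Detection

Claude

*Autonomous unpublished manuscript*

**Abstract** A faint curved edge can be found by summing filter responses along quantized polynomials in a narrow strip of an $n\times n$ image. Wang, Trouvé, Amit and Nadler proved two theorems about this method, one on its approximation error and runtime and one on the overlap of the detected curve with the edge. We give short, self-contained proofs of both. The overlap theorem follows from one inequality, used twice, and a count of integer polynomials. It concerns a single smooth step edge in Gaussian noise, approximated to within less than the mask width, with overlap measured in pixels. For the runtime, a Fourier evaluation replaces the line integral recursion and handles strips of width $O(n^\kappa)$ in $o(n^2)$ operations for $\kappa<2/3$, rather than $\kappa<5/8$. As in the original proof, the evaluation is approximate. Ours averages each response over vertical shifts concentrated in an arbitrarily small fixed fraction of a pixel.

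**Keywords** Curved edge detection · Sublinear algorithm · Noisy images

## 1 Introduction

At high noise levels, an edge becomes visible only after local filter responses are summed along it. Doing so over a rich family of curves is expensive, and a fast method such as that of Ofir et al. [9] still reads the whole image. Horev et al. [7] showed that long straight edges can be detected from a few strips. Wang et al. [11] extended this approach to curved edges, using quantized polynomials similar to those of Arias-Castro et al. [1].

The analysis of the detection step in [11] consists of two theorems, whose numbering we keep. Theorem 1 says that the search space approximates every regular edge and can be scanned in sublinear time. Theorem 2 says that a detected curve overlaps the true edge with high probability. In this work we simplify both proofs. The only external tools are Taylor's theorem, the formula for the Fejér kernel, and fast convolution.

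The original proof of Theorem 1 applies the recursion of Brandt and Dym [5] to each linear piece, assembles the pieces, and optimizes their length. We evaluate whole curves at once, by Fourier transforming the columns. This idea is classical for the discrete Radon transform [3], and its combination with the chirp transform [4] underlies the fast slant stack [2]. For a strip of width $O(n^\kappa)$ it costs

$$
\begin{cases}O(n^{1+\kappa}\log n), & \kappa\in[0,\frac12],\\ O(n^{3\kappa}\log n), & \kappa\in(\frac12,\frac23).\end{cases}\tag{1}
$$

The first bound is that of [11]. The second improves on its $O(n^{4\kappa-1/2})$, and is the bound proposed as a goal in [11, Sect. 7].

The larger simplification is in Theorem 2. Its original proof first obtains a crude overlap bound by comparing consecutive scales and using the stopping rule [11, Lemma 10]. It then counts the curves with that much overlap [11, Theorem 3], by a reduction to quadratics, Markov's polynomial inequality, and a separate argument for curves that meet the edge in few columns. A second union bound and an inequality between responses complete the proof.

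We keep the two union bounds and that last inequality. Our observation is that the same inequality already gives the crude bound, so scales need never be compared. We also replace the counting argument by one factorization. The resulting statement holds at all scales simultaneously and has an explicit rate.

Two points fix the sense in which the theorems are proved.

- The operation count in [11] is for an approximate evaluation of the responses, whose error is not bounded there. Ours is also for an approximate evaluation, specified in Sect. 3. Neither proof gives this count for the exact sums.
- We measure overlap by the signal tube of the edge, as the text and proofs of [11] do. The displayed formula in [11, Definition 2] omits two integer parts. Sect. 4 explains the difference and gives a slightly weaker bound for that formula.

Sect. 2 sets up the model. Sects. 3 and 4 state the results, and the Appendix contains all the proofs.

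## 2 Problem Setup

We observe a single step edge $g:[0,n]\to(0,n)$ in noise. At column $x$ and row $y$,

$$
U(x,y)=\mu_1 1_{y>g(x)}+\mu_2 1_{y\le g(x)}+\xi(x,y),
$$

where the $\xi(x,y)$ are independent $N(0,\sigma^2)$ variables. As in [11], boundary effects are ignored: the model is taken to hold on every row that a mask reaches.

*Notations* We write $(z)_+=\max(z,0)$ and $e(z)=\exp(2\pi i z)$. The norm $\|\cdot\|$ is the supremum norm on the interval under consideration. The parameters $\boldsymbol b,M,\omega,\eta,\alpha,\delta,\Delta$ introduced below are fixed. Constants may depend on them, but not on $n,g,\mu_1,\mu_2$ or $\sigma$. An operation is an arithmetic operation on complex numbers or an evaluation of $e(\cdot)$.

*Pixel and edge responses* For an integer mask width $\omega$, the pixel response is

$$
R(x,y)=\frac1{\sqrt{2\omega}}\sum_{k=1}^{\omega}\big(U(x,y+k)-U(x,y+k-\omega)\big).
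$$

Its variance is $\sigma^2$. Counting the differences that straddle the edge shows that its mean is

$$
\frac{\mu_1-\mu_2}{\sqrt{2\omega}}\big(\omega-|y-\lfloor g(x)\rfloor|\big)_+ .
$$

The pixels with $|y-\lfloor g(x)\rfloor|\le\omega-1$ form the *signal tube*. A curve $h$ over a set $X$ of consecutive columns has edge response

$$
R(h)=\frac1{\sigma\sqrt{|X|}}\sum_{x\in X}R(x,\lfloor h(x)\rfloor).
$$

Thus $Z(h)=R(h)-\mathbb ER(h)$ is standard normal, and

$$
|\mathbb ER(h)|=\Lambda\, w(h),\qquad
w(h)=\frac1{|X|}\sum_{x\in X}\Big(1-\frac{|\lfloor h(x)\rfloor-\lfloor g(x)\rfloor|}{\omega}\Big)_+,\tag{2}
$$

where $\Lambda=\sigma^{-1}|\mu_1-\mu_2|\sqrt{\omega|X|/2}$ does not depend on $h$.

*Covering ratio* A column $x$ is *covered* if the pixel $(x,\lfloor h(x)\rfloor)$ lies in the signal tube. The covering ratio $\rho(h)$ is the fraction of covered columns. From (2) and the monotonicity of the integer part,

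$$
\rho(h)\ge w(h),\qquad\text{and}\qquad w(h)\ge1-\frac\gamma\omega\ \text{ if }\|h-g\|\le\gamma\in\mathbb N.\tag{3}
$$

## 3 Edge Regularity and Search Spaces

**Definition 1** Let $r\ge1$ and $\boldsymbol b=(b_1,\dots,b_{r+1})\in\mathbb R_+^{r+1}$. The class $\mathcal R_{\boldsymbol b,n}$ consists of the $(r+1)$-times differentiable functions $g:[0,n]\to(0,n)$ with $|g^{(k)}|/k!\le b_kn^{1-k}$ for $1\le k\le r+1$.

These are the dilated $\boldsymbol b$-regular edges of [11].

*Search space* Let $I=[c-L,c+L]\subset[0,n]$, where $c,m,d$ are positive integers and $L=md$. Fix an integer quantization level $M\ge1$, denoted $M_q$ in [11]. A polynomial $p$ is *admissible* if

$$
p(c+Lt)=\frac1M\sum_{k=0}^r a_kt^k
$$

with integer coefficients such that $0\le a_0\le nM$ and

$$
|a_k|\le A_k:=\Big\lfloor b_kML^kn^{1-k}+\tfrac12\Big\rfloor,\qquad 1\le k\le r.
$$

The search space $\mathcal S$ consists of the piecewise linear interpolants of these polynomials at the nodes $c+jd$, $|j|\le m$. Its members are called *candidates*. The error terms of [11] are

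$$
E_1=\frac{r+1}{2M}+\frac{b_{r+1}L^{r+1}}{n^r},\qquad
E_2=\frac1{8Mm^2}\sum_{k=2}^rk(k-1)A_k .
$$

*Smoothed responses* For a probability density $K$, put

$$
R_K(\ell)=\int R(\ell+u)K(u)\,du .
$$

In this formula, each column of pixel responses is continued periodically from a window of $N=O(n)$ rows that contains every candidate with a margin of one row.

**Theorem 1**

(i) *For every $g\in\mathcal R_{\boldsymbol b,n}$ there is an $\ell\in\mathcal S$ with $\|\ell-g\|\le E_1+E_2$.*

*Suppose further that $L=O(n^\kappa)$ with $\kappa\in[0,2/3)$.*

(ii) *If $d=O(\sqrt n)$, then $E_2=O(1)$. Also $E_1=O(1)$, provided that $r\ge2$, or $\kappa\le1/2$, or $b_{r+1}=0$.*

(iii) *Fix $\eta\in(0,1)$. There is a probability density $K$ with mass at least $1-\eta$ on $[-\eta,\eta]$ such that, for any spacing $d$, the responses $R_K(\ell)$ of all $\ell\in\mathcal S$ can be computed within the operation count (1).*

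The proviso in (ii) is implicit in [11]. It cannot be dropped, since $E_1=1/M+b_2L^2/n$ when $r=1$.

The smoothing in (iii) costs little signal. The variance of $R_K(\ell)$ is at most one, by Jensen's inequality. Moreover, the means of the pixel responses never have opposite signs. So if $\|\ell-g\|\le\gamma-\eta$ for an integer $\gamma$, then (2) and (3) give $|\mathbb ER_K(\ell)|\ge(1-\eta)\Lambda(1-\gamma/\omega)$.

## 4 Multiscale Strip-Based Edge Detection

*Multiscale search space* Consider nested intervals $I_s=[c-2^{s-1},c+2^{s-1}]\subset[0,n]$ for $1\le s\le J$. Let $\mathcal S_s$ be the search space of $I_s$, with any spacing that divides $2^{s-1}$. Let $\mathcal S_0$ consist of the pixels of column $c$, viewed as one-column curves of heights $0,\dots,n$. Write $\mathcal T=\bigcup_{s=0}^J\mathcal S_s$.

*Detection procedure* Given $\alpha\in(0,1)$ and $\Delta>0$, a candidate $\ell$ *fires* if

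$$
|R(\ell)|>\tau:=\Delta+\sqrt{2\ln(|\mathcal T|/\alpha)} .
$$

Let $\bar\ell_s$ be any maximizer of $|R|$ over $\mathcal S_s$. Algorithm 2 of [11] returns $\bar\ell_{s^*}$, where $s^*$ is the first scale at which a candidate fires. It sets $s^*=+\infty$ if none fires.

*Reference curves* Let $g\in\mathcal R_{\boldsymbol b,n}$. As in [11, Eq. (20)], we assume that for some integer $\gamma\le\omega-1$,

$$
E_1+E_2\le\gamma\quad\text{at every scale }1\le s\le J.\tag{4}
$$

For $s\ge1$, let $\ell_s^*$ be the candidate given by Theorem 1(i), and let $\ell_0^*=\lfloor g(c)\rfloor$. These curves are not random, and by (3),

$$
w(\ell_s^*)\ge\theta:=\frac{\omega-\gamma}{\omega}\ge\frac1\omega.\tag{5}
$$

The first lemma converts a noise bound at just two curves into an overlap bound. It is a form of the inequality derived after Eq. (35) of [11].

**Lemma 1** *Let $0\le z\le\tau$. If $\bar\ell_s$ fires and both $|Z(\bar\ell_s)|$ and $|Z(\ell_s^*)|$ are at most $z$, then*

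$$
\rho(\bar\ell_s)\ge w(\bar\ell_s)\ge\theta\,\frac{\tau-z}{\tau+z}.
$$

The second lemma says that few candidates overlap the edge. Its proof is the standard device of avoiding the roots of a polynomial, which gives a crude form of Remez's inequality [10].

**Lemma 2** *Under (4), for every $\rho_0\in(0,1]$, each $\mathcal S_s$ contains at most $C\rho_0^{-r(r+1)}$ candidates with covering ratio at least $\rho_0$. The constant $C$ depends only on $\boldsymbol b$, $M$ and $\omega$.*

**Theorem 2** *Let $g\in\mathcal R_{\boldsymbol b,n}$, assume (4), and fix $\delta\in(\alpha,1)$. For $n$ large, the following holds with probability at least $1-\delta$. At every scale $s$ at which some candidate fires,*

$$
\rho(\bar\ell_s)\ge w(\bar\ell_s)\ge\frac{\omega-\gamma}{\omega}(1-\epsilon_n),\qquad
\epsilon_n=O\bigg(\sqrt{\frac{\ln\ln n}{\ln n}}\bigg).
$$

*In particular, for any $\epsilon>0$ and $n$ large, the event*

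$$
\{s^*=+\infty\}\cup\Big\{s^*<+\infty,\ \rho(\bar\ell_{s^*})>\frac{\omega-\gamma}{\omega}(1-\epsilon)\Big\}
$$

*has probability at least $1-\delta$.*

The last assertion is Theorem 2 of [11]. The bounds are uniform in the edge and its contrast, and the strip width is restricted only through (4).

*The integer parts* The formula displayed in [11, Definition 2] counts the columns with $|h(x)-g(x)|\le\omega-1$. Call that ratio $\rho^\circ$. The proof in [11] rests on its Eq. (34), which is the inequality $w\le\rho$, and this fails for $\rho^\circ$. For example, with $\omega=2$, $h=5$ and $g=6.5$, we have $w=1/2$ and $\rho^\circ=0$. So $\rho$ is the quantity which that argument controls.

A column not counted by $\rho^\circ$ has weight at most $1/\omega$ in (2), so $\omega w\le1+(\omega-1)\rho^\circ$. Since (4) forces $\gamma\ge1$, Theorem 2 also gives

$$
\rho^\circ(\bar\ell_s)\ge\frac{\omega-\gamma-1}{\omega-1}-\epsilon_n .
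$$

This loses at most one pixel in $\gamma$. We do not claim the constant $(\omega-\gamma)/\omega$ for $\rho^\circ$.

## 5 Discussion and Future Work

The overlap guarantee does not depend on the order in which scales are examined. It therefore applies to any rule that returns the maximizer at a firing scale. Likewise, the operation count does not depend on the spacing, so for $\kappa<2/3$ one may take $d=1$ and work with the polynomials themselves.

Theorem 2 concerns exact responses, both here and in [11]. We do not know whether these can be computed within (1). Even for straight lines, the exact schemes surveyed by Kazimirov and Nikolaev [8] lose a power of the width, while their own scheme, which displaces each line by a bounded amount, has a cubed logarithmic factor. Extending Theorem 2 to the smoothed responses $R_K$ is another natural question.

## Appendix: Proofs

*Proof of Theorem 1* (i) Let $p^*$ be the polynomial with coefficients

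$$
a_k=\Big\lfloor \frac{Mg^{(k)}(c)L^k}{k!}+\frac12\Big\rfloor,\qquad 0\le k\le r.
$$

It is admissible by Definition 1. Rounding changes each of the $r+1$ Taylor terms by at most $1/(2M)$ on $I$, and the Taylor remainder is at most $b_{r+1}L^{r+1}/n^r$.

Next, let $p$ be any admissible polynomial, let $\ell$ be its interpolant, and put

$$
D=\|p''\|\le\frac1{ML^2}\sum_{k=2}^r k(k-1)A_k .
$$

On a linear piece $[u,u+d]$, the functions $\pm(\ell-p)(x)-\frac D2(x-u)(u+d-x)$ are convex and vanish at both ends. Hence $\|\ell-p\|\le Dd^2/8$. We have shown that

$$
\|p^*-g\|\le E_1,\qquad \|\ell-p\|\le E_2.\tag{6}
$$

Taking $p=p^*$ proves (i).

(ii) Since $\lfloor y+\frac12\rfloor\le2y$ for $y\ge0$, we have $A_k\le2b_kML^kn^{1-k}$. As $L\le n$, it follows for every strip and every admissible $p$ that

$$
E_2\le\frac{d^2}{4n}\sum_{k=2}^rk(k-1)b_k,\qquad \|p'\|\le B:=2\sum_{k=1}^rkb_k.\tag{7}
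$$

Finally, $L^{r+1}/n^r$ is at most $L^3/n^2$ when $r\ge2$, and at most $L^2/n$ always. This proves (ii).

(iii) We use the chirp transform [4]. Given a real $\beta$ and numbers $v_j$ indexed by $O(P)$ consecutive integers, it evaluates $\sum_jv_je(\beta aj)$ at $O(P)$ consecutive integers $a$ in $O(P\log(2P))$ operations. Indeed, the identity

$$
e(\beta aj)=e(\beta a^2/2)\,e(-\beta(a-j)^2/2)\,e(\beta j^2/2)
$$

reduces the task to one convolution of length $O(P)$, which the fast Fourier transform [6] computes at that cost.

By (7), all candidates lie between heights $-BL$ and $n+BL$, so a period $N=O(n)$ is available. Put $H=\lceil\eta^{-2}\rceil N$, and let $K$ be the Fejér density on $[-N/2,N/2]$:

$$
K(u)=\frac1N\sum_{|\nu|<H}\Big(1-\frac{|\nu|}H\Big)e\Big(\frac{\nu u}N\Big)
=\frac1{NH}\,\frac{\sin^2(\pi Hu/N)}{\sin^2(\pi u/N)} .
$$

Since $|\sin(\pi u/N)|\ge2|u|/N$, we have $K(u)\le\eta^2/(4u^2)$. The mass outside $[-\eta,\eta]$ is therefore at most $\eta/2$.

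For $|j|\le L$, the $N$-periodic step function $y\mapsto R(c+j,\lfloor y\rfloor)$ has Fourier coefficients

$$
\hat F_j(\nu)=\frac1N\int_0^1e\Big(-\frac{\nu u}N\Big)du\ \sum_{y=0}^{N-1}R(c+j,y)\,e\Big(-\frac{\nu y}N\Big).
$$

One chirp transform per column gives them for all $|\nu|<H$, in $O(nL\log n)$ operations altogether. Put

$$
v_{j,\nu}=\Big(1-\frac{|\nu|}H\Big)\frac{\hat F_j(\nu)}{\sigma\sqrt{2L+1}} .
$$

Interpolation is linear and preserves affine functions, so every candidate has the form

$$
\ell(c+j)=\frac{a_0}M+\frac{a_1j}{ML}+\phi(j),
$$

where $\phi$ depends only on $a_2,\dots,a_r$. Integrating against $K$ gives

$$
R_K(\ell)=\sum_{|\nu|<H}e\Big(\frac{a_0\nu}{MN}\Big)\sum_{|j|\le L}v_{j,\nu}\,e\Big(\frac{\nu\phi(j)}N\Big)\,e\Big(\frac{\nu a_1j}{MNL}\Big).
$$

Fix $\phi$. For each of the $O(n)$ frequencies $\nu$, one chirp transform gives the inner sum for all $O(L)$ values of $a_1$. For each $a_1$, another gives the outer sum for all $O(n)$ values of $a_0$. The cost is $O(nL\log n)$ per function $\phi$.

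Now $A_2=O(L^2/n)$, and $A_k=O(L^3/n^2)=O(1)$ for $k\ge3$. So there are $O(1+L^2/n)$ functions $\phi$. The total cost is $O((nL+L^3)\log n)$, which is (1). □

*Proof of Lemma 1* Let $V=|R(\bar\ell_s)|$, so that $V>\tau$ and $V\ge|R(\ell_s^*)|$. By (2) and (5),

$$
\Lambda\,w(\bar\ell_s)\ge V-z>0,\qquad \Lambda\,\theta\le V+z .
$$

Divide the first inequality by the second, and use that $(V-z)/(V+z)$ is nondecreasing in $V$. The bound $\rho\ge w$ is (3). □

*Proof of Lemma 2* At scale $0$, at most $2\omega-1$ pixels lie in the tube. Let $s\ge1$ and $L=2^{s-1}$. Let $\ell\in\mathcal S_s$ interpolate the admissible polynomial $p$, and suppose that $\rho(\ell)\ge\rho_0$. With $p^*$ as in (6), the polynomial

$$
q(t)=M\,(p-p^*)(c+Lt)
$$

has integer coefficients and degree at most $r$, and it determines $\ell$. We bound its coefficients, assuming $q\ne0$.

At a covered column, $|\ell-g|<\omega$, so $|p-p^*|\le2\omega$ by (4) and (6). By (7), $|p-p^*|\le2\omega+B$ at all points of $I_s$ within distance $1/2$ of that column. These neighborhoods have disjoint interiors and length at least $1/2$. Hence $|q|\le W:=M(2\omega+B)$ on a subset of $[-1,1]$ of measure at least $\rho_0(2L+1)/(2L)>\rho_0$.

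The real points within $\rho_0/(2r)$ of a complex root of $q$ have measure at most $\rho_0$. So there is a $t_0\in[-1,1]$ with $|q(t_0)|\le W$ and $|t_0-\zeta|\ge\rho_0/(2r)$ for every root $\zeta$. For each root,

$$
1+|\zeta|\le2+|t_0-\zeta|\le\frac{5r}{\rho_0}|t_0-\zeta| .
$$

Write $q(t)=a\prod_\zeta(t-\zeta)$, with roots repeated according to multiplicity. Every coefficient of $q$ has absolute value at most

$$
|a|\prod_\zeta(1+|\zeta|)\le\Big(\frac{5r}{\rho_0}\Big)^r|q(t_0)|\le W\Big(\frac{5r}{\rho_0}\Big)^r .
$$

This leaves at most $\big(2W(5r/\rho_0)^r+1\big)^{r+1}$ possibilities for $q$, including $q=0$. □

*Proof of Theorem 2* Consider the non-random set

$$
\mathcal G=\Big\{\ell\in\mathcal T:\ \rho(\ell)\ge\frac{\Delta}{2\omega\tau}\Big\}.
$$

It contains every $\ell_s^*$, by (3) and (5). Since $|\mathcal T|\ge n$, we have $J\le\log_2n\le2\ln n\le\tau^2$. Lemma 2 thus gives $|\mathcal G|=O(\tau^{r(r+1)+2})$, and so

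$$
z:=\sqrt{2\ln\frac{|\mathcal G|}{\delta-\alpha}}=O(\sqrt{\ln\tau}).
$$

In particular, $z\le\tau$ for $n$ large.

A standard normal variable exceeds $u\ge0$ in absolute value with probability at most $\exp(-u^2/2)$. By two union bounds, with probability at least $1-\alpha-(\delta-\alpha)=1-\delta$,

$$
\max_{\ell\in\mathcal T}|Z(\ell)|\le\tau-\Delta\qquad\text{and}\qquad\max_{\ell\in\mathcal G}|Z(\ell)|\le z .
$$

On this event, let $s$ be any scale at which a candidate fires, so that $\bar\ell_s$ fires. Lemma 1 with the first noise bound gives

$$
\rho(\bar\ell_s)\ge\frac{\theta\Delta}{2\tau-\Delta}\ge\frac{\Delta}{2\omega\tau}.
$$

Thus $\bar\ell_s\in\mathcal G$, and Lemma 1 applies again with the second noise bound:

$$
\rho(\bar\ell_s)\ge w(\bar\ell_s)\ge\theta\,\frac{\tau-z}{\tau+z}\ge\theta\Big(1-\frac{2z}\tau\Big).
$$

Finally, $\sqrt{\ln\tau}/\tau$ decreases for large $\tau$, and $\tau\ge\sqrt{2\ln n}$. Hence $2z/\tau=O(\sqrt{\ln\ln n/\ln n})$. □
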